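# On logarithmic concavity of totally unimodular partition functions

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We ask how much of Prékopa's theorem on marginals [12] survives when a product of one-dimensional logarithmic concave weights is summed over the integer solutions of a totally unimodular system of $m$ equations. We show that the sum, as a function of the right-hand side, need not extend to a logarithmic concave function. This answers a question of Leake and Mohammadi Yekta [11] in the negative. We also find the order of the worst possible defect: it is exponential in $m$, with an upper bound that does not depend on the number of variables, the weights or the right-hand sides.

A nonnegative function $w$ on $\mathbb Z$ is called logarithmic concave if its support is a nonempty interval of integers and $w(t)^2\ge w(t-1)w(t+1)$ for all $t$. A matrix is totally unimodular if all its minors equal $0$, $1$ or $-1$. Given an $m\times n$ integer matrix $M$ and logarithmic concave weights $w_1,\dots,w_n$, put

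$$Z(b)=\sum_{x\in\mathbb Z^n,\ Mx=b}w_1(x_1)\cdots w_n(x_n)\qquad(b\in\mathbb Z^m).\tag{1.1}$$

The sum may be infinite, and we agree that $0\cdot\infty=0$. If the $w_i$ are the distributions of independent random variables $\xi_i$, then $Z(b)=P(M\xi=b)$. If each $w_i$ is the indicator of the nonnegative integers, then $Z(b)$ is the number of lattice points in $\{x\ge0: Mx=b\}$, and we denote it by $T(b)$.

Let $b_1,\dots,b_k\in\mathbb Z^m$, let $\lambda_1,\dots,\lambda_k$ be positive with sum $1$, and suppose that $b=\sum\lambda_jb_j$ is an integer vector. The inequality to be studied is

$$Z(b_1)^{\lambda_1}\cdots Z(b_k)^{\lambda_k}\le K\,Z(b).\tag{1.2}$$

For integrals in place of sums it holds with $K=1$, by the $k$-function inequality of [12, Theorem 3]. There the case of $k$ points also follows from that of two points. On the lattice this reduction fails, since partial averages need not be integral. The discrete Prékopa–Leindler inequalities of [10] and [8] do not apply directly either, because rounding each coordinate destroys the equations $Mx=b$.

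Barvinok [2] proved (1.2) for weighted contingency tables, with a factor $K$ that grows with the margins, and asked whether $K=1$ is admissible. The closest earlier result is the following theorem of Leake and Mohammadi Yekta [11, Theorem 1.4].

**Theorem 1.** *Let $M$ be totally unimodular and $b,d\in\mathbb Z^m$. Then $T(b+d)\,T(b-d)\le T(b)^2$, provided that these numbers are finite.*

Thus $T$ is logarithmic concave along every lattice line. Question 1.6 of [11] asks whether $T$ satisfies (1.2) with $K=1$ for any number of points. Our main result is

**Theorem 2.** (i) *If $M$ is totally unimodular with $m$ rows and the weights are logarithmic concave, then (1.2) holds with $K=3^{6m}$, for every $k$ and every convex combination $b$ that is an integer vector.*

(ii) *Let $m\ge5$ and $N=\lfloor(m-1)/4\rfloor$. There exist a totally unimodular matrix with $m$ rows and integer vectors $b_1,b_2,b_3$ with integral arithmetic mean $b$, such that $0<T(b)<\infty$ and*

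$$\big(T(b_1)T(b_2)T(b_3)\big)^{1/3}=\frac13\Big(\frac98\Big)^{N/3}T(b).\tag{1.3}$$

*In particular, $K=1$ is not admissible for $m\ge113$.*

Part (i) can be put in another form. If $Z$ is bounded, let $F(y)$ be the supremum of the left-hand side of (1.2) over all representations $y=\sum\lambda_jb_j$. Then $F$ is logarithmic concave on $R^m$, and $Z\le F\le3^{6m}Z$ on $\mathbb Z^m$. By part (ii), no subexponential factor serves for all totally unimodular matrices.

The assumption on the matrix is essentially necessary. Let $M$ be an integer matrix of rank $m$. If all its $m\times m$ minors are $0$ or $\pm1$, then multiplication by the inverse of a nonsingular $m\times m$ submatrix makes it totally unimodular, and (i) applies. Otherwise some $m$ columns generate a sublattice of index $\Delta\ge2$. Give these variables the constant weight $1$, and fix the others at $0$. Then $Z$ is the indicator of the sublattice. A point $b$ outside it lies on the segment from $0$ to $\Delta b$, so (1.2) fails for every $K$.

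The matrices in (ii) are glued together from several transportation problems. We do not decide Barvinok's original question, which concerns a single transportation problem. For that question, (i) gives a factor independent of the margins.

Question 1.6 was raised in [11] in the hope of obtaining simply exponential estimates for $T(b)$. In Section 4 we obtain such an estimate for totally unimodular polytopes, in spite of the negative answer.

**2. Summation inequalities.** We use the following facts from [13, Chapter 19]. Total unimodularity is preserved when rows are deleted or change sign, when columns are repeated, and when zero rows or unit columns are adjoined. By the theorem of Hoffman and Kruskal, if $M$ is totally unimodular and $l,u,c$ are integral, then the set $\{x: l\le x\le u,\ Mx=c\}$ contains an integer point whenever it is nonempty. By the theorem of Ghouila-Houri, a matrix is totally unimodular if every set of its columns has a signed sum with all entries in $\{0,1,-1\}$.

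We need a version of Theorem 1 with weights and with nonintegral midpoints. The first step of its proof is Lemma 3.3 of [11], whose argument goes back to Csikvári and Imolay [5]. We include it because it is short.

**Theorem 3.** *Let $M$ be totally unimodular and the weights logarithmic concave. For all $a,a'\in\mathbb Z^m$,*

$$\sqrt{Z(a)Z(a')}\le\sum_{y\in\mathbb Z^m,\ \|2y-a-a'\|_\infty\le1}Z(y).\tag{2.1}$$

*In particular, if $a+a'=2c$ with $c\in\mathbb Z^m$, then*

$$Z(a)Z(a')\le Z(c)^2.\tag{2.2}$$

*Proof.* For integer vectors $l\le u$, let $V_{l,u}(a)$ be the number of integer solutions of $Mx=a$, $l\le x\le u$. We first show that

$$V_{l,u}(a)\le V_{l,u}(c)\quad\text{for all }a,\quad\text{if }M(l+u)=2c,\ c\in\mathbb Z^m.\tag{2.3}$$

We use induction on $\sum(u_i-l_i)$. An ordered pair $x,x'$ of solutions is determined by the difference $g=x-x'$ and the componentwise minimum. Hence

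$$V_{l,u}(a)^2-V_{l,u}(a)=\sum_gV_{l,u-|g|}(a-Mg^+),$$

where $g$ runs over the nonzero integer vectors with $Mg=0$ and $|g|\le u-l$. The absolute value $|g|$ and the positive part $g^+$ are taken componentwise.

Since $M|g|=2Mg^+$, we have $M(l+u-|g|)=2(c-Mg^+)$. By the inductive hypothesis, every term on the right is largest for $a=c$. So the left-hand side is also largest for $a=c$. The theorem of Hoffman and Kruskal gives $V_{l,u}(c)\ge1$, and $t^2-t$ is strictly increasing for $t\ge1$. This proves (2.3).

By monotone convergence we may assume from now on that the weights have finite supports. Let $a+a'=2c$. Grouping pairs of solutions by their sum $s$, we get

$$Z(a)Z(a')=\sum_{Ms=2c}\ \sum_{Mx=a}\ \prod_{i=1}^nw_i(x_i)w_i(s_i-x_i).$$

The same formula, with $Mx=c$ in the inner sum, gives $Z(c)^2$. The function $t\mapsto w_i(t)w_i(s_i-t)$ is symmetric about $s_i/2$, and it is logarithmic concave or identically zero. It is therefore a nonnegative combination of indicators of intervals $[l_i,u_i]$ with $l_i+u_i=s_i$. Expanding the product and applying (2.3) to each term, we obtain (2.2).

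In the general case, let $\omega\in\{0,1\}^m$ indicate the odd coordinates of $a+a'$. For each of these coordinates adjoin the corresponding unit column to $M$, with the indicator of $\{0,1\}$ as its weight. The new sum (1.1) is

$$\tilde Z(b)=\sum_{\varepsilon\in\mathbb Z^m,\ 0\le\varepsilon\le\omega}Z(b-\varepsilon).$$

By (2.2),

$$Z(a)Z(a')\le\tilde Z(a)\tilde Z(a'+\omega)\le\tilde Z\Big(\frac{a+a'+\omega}2\Big)^2.$$

The last value of $\tilde Z$ is exactly the right-hand side of (2.1). ∎

**3. Proof of Theorem 2.** The upper bound rests on a comparison between the mean and the mode. It is a lattice counterpart of Fradelizi's theorem [6], according to which a logarithmic concave density on $R^m$ is at least $e^{-m}$ times its maximum at its barycentre. The usual proof of that theorem uses Jensen's inequality, which is what we lack here. We use repeated self-convolution instead. Doubling arguments of a related kind occur in the Remark in [12, Section 2] and in Friedland's bound for permanents [7].

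**Theorem 4.** *Let $M$ be a totally unimodular $m\times n$ matrix, and let $\xi_1,\dots,\xi_n$ be independent integer-valued random variables with logarithmic concave distributions. If $b=E\,M\xi$ is an integer vector, then*

$$P(M\xi=b)\ge3^{-6m}\max_aP(M\xi=a).\tag{3.1}$$

*Proof.* The $\xi_i$ have exponentially decreasing tails, hence finite moments. Let $f_r$ be the distribution of the sum of $2^r$ independent copies of $M\xi$. It has the form (1.1) with the totally unimodular matrix $(M,\dots,M)$, so Theorem 3 applies to it. Put

$$q=\max_af_0(a),\qquad p_r=f_r(2^rb),\qquad S_r=\sum_af_r(a)^{1/2}.$$

Apply (2.1) to $f_0$, with $a'$ a point of maximum, and sum over $a$. Each $y$ occurs for exactly $3^m$ values of $a$, so

$$S_0\le3^mq^{-1/2}.\tag{3.2}$$

Next, by (2.1) and the Cauchy–Schwarz inequality,

$$f_{r+1}(s)=\sum_af_r(a)f_r(s-a)\le\Big(\sum_{\|2y-s\|_\infty\le1}f_r(y)\Big)\sum_a\sqrt{f_r(a)f_r(s-a)}\le\sum_{\|2y-s\|_\infty\le1}f_r(y).$$

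Take square roots, use their subadditivity and sum over $s$. This gives $S_{r+1}\le3^mS_r$, and therefore

$$S_r\le3^{(r+1)m}q^{-1/2}.\tag{3.3}$$

Now we use the integrality of $c=2^rb$. By (2.2), $f_r(c+d)f_r(c-d)\le p_r^2$ for all $d\in\mathbb Z^m$. Consequently

$$p_{r+1}=\sum_df_r(c+d)f_r(c-d)\le p_r^{3/2}\sum_d\big(f_r(c+d)f_r(c-d)\big)^{1/4}\le p_r^{3/2}S_r,\tag{3.4}$$

where the last step is again the Cauchy–Schwarz inequality.

We also need a crude lower bound for $p_R$ when $R$ is large. Let $\mu=E\xi$. The system

$$Mx=2^Rb,\qquad\lfloor2^R\mu\rfloor\le x\le\lceil2^R\mu\rceil$$

has the real solution $2^R\mu$, and hence an integer solution $x$. Consider the probability that the sum of $2^R$ copies of $\xi_i$ equals $x_i$. If $\xi_i$ is constant, it is $1$. Otherwise the support of $\xi_i$ contains two consecutive integers. Since $|x_i-2^R\mu_i|<1$, the one-dimensional local limit theorem shows that this probability is asymptotic to a positive multiple of $2^{-R/2}$. Thus $\gamma2^{-Rn/2}\le p_R\le1$ for all large $R$, with $\gamma>0$ independent of $R$. It follows that

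$$\lim_{R\to\infty}(2/3)^R\log p_R=0.\tag{3.5}$$

By (3.4) all the $p_r$ are positive, and iteration gives

$$\log p_0\ge\Big(\frac23\Big)^R\log p_R-\sum_{r=0}^{R-1}\Big(\frac23\Big)^{r+1}\log S_r.$$

Insert (3.3) and let $R\to\infty$. Since $\sum_{r\ge0}(2/3)^{r+1}=2$ and $\sum_{r\ge0}(r+1)(2/3)^{r+1}=6$, we arrive at $\log p_0\ge\log q-6m\log3$. ∎

*Proof of Theorem 2 (i).* We may assume that every $Z(b_j)$ is positive. By monotone convergence we may also assume that the support of $w_i$ is a finite interval $[l_i,u_i]$. Let

$$Q=\{x\in R^n: l\le x\le u,\ Mx=b\}.$$

If $x^{(j)}$ contributes to $Z(b_j)$ for $j=1,\dots,k$, then $\sum\lambda_jx^{(j)}\in Q$.

Suppose that the $i$th coordinate equals $l_i$ throughout $Q$. Then it equals $l_i$ for every vector contributing to any $Z(b_j)$. So $w_i$ can be restricted to this single point without changing $Q$ or either side of (1.2). The same holds for $u_i$. After these restrictions, averaging suitable points of $Q$ gives a point $z\in Q$ with $l_i<z_i<u_i$ whenever $l_i<u_i$. Hence $b$ lies in the relative interior of the image under $M$ of the box $l\le x\le u$. This image is the convex hull of the support of $Z$.

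It follows that the function

$$D(t)=\sum_aZ(a)e^{\langle t,a-b\rangle}\qquad(t\in R^m)$$

attains its minimum at some point $t$. Choose independent $\xi_i$ with distributions proportional to $w_i(x)e^{(M^{\mathsf T}t)_ix}$. These are logarithmic concave, and

$$P(M\xi=a)=Z(a)e^{\langle t,a-b\rangle}/D(t).$$

The equation $\nabla D(t)=0$ says that $E\,M\xi=b$. Theorem 4 now gives

$$Z(b_j)e^{\langle t,b_j-b\rangle}\le3^{6m}Z(b)\qquad(j=1,\dots,k).$$

Raise these inequalities to the powers $\lambda_j$ and multiply them. The exponential factors cancel, and (1.2) follows. ∎

For the lower bound we take $N$ tables of size $3\times3$ with a common first column. In the language of stochastic programming, this is a two-stage transportation problem with $N$ scenarios, in which one column is chosen before the scenario is known. The gluing is modelled on the 3-sums of Seymour's decomposition theorem (see [13, Chapter 19]), but we verify total unimodularity directly.

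**Theorem 5.** *For every $N\ge1$ there exist a totally unimodular matrix with $4N+1$ rows and $6N+3$ columns, and integer vectors $b_1,b_2,b_3,b$ with $b_1+b_2+b_3=3b$, such that*

$$T(b_1)=1,\qquad T(b_2)=T(b_3)=3^N,\qquad T(b)=3\cdot2^N.$$

*Proof.* Consider the following system in the nonnegative variables $x_i,u_{\nu i},v_{\nu i}$, where $i=1,2,3$ and $\nu=1,\dots,N$:

$$x_1+x_2+x_3=t,\tag{3.6}$$

$$u_{\nu1}+u_{\nu2}+u_{\nu3}=c_\nu,\tag{3.7}$$

$$x_i+u_{\nu i}+v_{\nu i}=r_{\nu i}.\tag{3.8}$$

For each $\nu$, subtract (3.6) and (3.7) from the equation (3.8) with $i=3$. This leaves the solutions unchanged and transforms the right-hand side by an automorphism of $\mathbb Z^{4N+1}$. Let $M$ be the matrix of the new system.

The columns of $x_3,u_{\nu3},v_{\nu1},v_{\nu2},v_{\nu3}$ form an identity matrix. On the remaining columns, the rows of $M$ are, up to sign, the linear forms

$$x_1+x_2,\quad u_{\nu1}+u_{\nu2},\quad x_1+u_{\nu1},\quad x_2+u_{\nu2},\quad x_1+x_2+u_{\nu1}+u_{\nu2}.\tag{3.9}$$

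Choose any set of these remaining variables, and give the others the value $0$. Among the chosen variables, give $x_1$ and the $u_{\nu2}$ the value $1$, and give $x_2$ and the $u_{\nu1}$ the value $-1$. The first four forms in (3.9) then take values in $\{0,1,-1\}$.

For a given $\nu$, the fifth form can fail to do so only if its chosen variables are exactly $x_1,u_{\nu2}$ or exactly $x_2,u_{\nu1}$. In either case, reverse the sign of the chosen $u$-variable. The fifth form becomes $0$. The other two forms containing that variable contain no further chosen variable, so they equal $\pm1$. Corrections for different $\nu$ do not interfere with each other. By the theorem of Ghouila-Houri, $M$ is totally unimodular.

Now put all $r_{\nu i}=1$ and all $c_\nu=c$. Every integer solution then has entries $0$ or $1$. The vector $x$ selects $t$ of the three indices. For each $\nu$, the vector $u_\nu$ selects $c$ of the remaining indices, and $v_\nu$ is then determined. The number of solutions is therefore

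$$\binom3t\binom{3-t}c^N.$$

Let $b_1,b_2,b_3$ and $b$ correspond to $(t,c)=(3,0),(0,1),(0,2)$ and $(1,1)$, respectively. The fourth pair is the mean of the first three, and the four counts are as stated. ∎

Part (ii) of Theorem 2 follows after adjoining at most three zero rows. The factor in (1.3) exceeds $1$ when $(9/8)^N>27$, that is, for $N\ge28$.

*Remark.* The example also shows that the level sets of the distribution of $M\xi$ can have holes. Let the coordinates of $\xi$ be independent and geometrically distributed on the nonnegative integers. Take the ratio $(3^{1/3}/2)^N$ for the $x$-variables and the ratio $1/2$ for the others. Each solution counted above then has probability $\gamma\,3^{Nt/3}$, where $\gamma$ does not depend on $t$ or $c$. Hence

$$P(M\xi=b_j)=\gamma\,3^N\quad(j=1,2,3),\qquad P(M\xi=b)=3\,(8/9)^{N/3}\,\gamma\,3^N.$$

Let $A$ consist of the rows of $M$ and $-M$, and let $p=\gamma3^N$. For $N\ge28$, the integer vectors $z$ satisfying the probabilistic constraint $P(A\xi\le z)\ge p$ are not the lattice points of any convex set.

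**4. Further properties of totally unimodular sums.** In this section we estimate the maximum in (3.1) from both sides and apply the result to counting. Two one-dimensional facts are needed. The convolution of logarithmic concave distributions on $\mathbb Z$ is logarithmic concave [9]. The largest probability of such a distribution with variance $\sigma^2$ is at most $2/\sqrt{1+4\sigma^2}$, hence at most $1/\sigma$ [4]. The use of Hölder's inequality for characteristic functions below follows Ball's method for sections of the cube [1].

**Theorem 6.** *Let $M$ be a totally unimodular $m\times n$ matrix. Let $\xi_1,\dots,\xi_n$ be independent integer-valued random variables with logarithmic concave distributions, and let $\Sigma$ be the covariance matrix of $M\xi$. If $b=E\,M\xi$ is an integer vector, then*

$$3100^{-m}\le P(M\xi=b)\sqrt{\det(I+\Sigma)}\le22^m.\tag{4.1}$$

*Proof.* Let $q=\max_aP(M\xi=a)$, and let $U$ be uniform on $[0,1)^m$ and independent of $\xi$. The entropy of $M\xi$ is at least $-\log q$ and equals the differential entropy of $M\xi+U$. The latter vector has covariance matrix $\Sigma+I/12$. Since the normal distribution maximizes entropy for a given covariance,

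$$q\ge(2\pi e)^{-m/2}\det(I+\Sigma)^{-1/2}.$$

Theorem 4 and the inequality $729\sqrt{2\pi e}<3100$ give the lower bound in (4.1).

For the upper bound we show that every principal submatrix $\Sigma_J$, of order $k$, satisfies

$$q^2\det\Sigma_J\le(162e)^k.\tag{4.2}$$

We may assume that $k\ge1$ and $\det\Sigma_J>0$. Let $A$ consist of the rows of $M$ with indices in $J$, let $a_1,\dots,a_n$ be its columns, and let $f$ be the distribution of $A\xi$. Hölder's inequality gives $1\le(\sum f^2)(\sum f^{1/2})^2$. Combining this with (3.2), applied to $f$, we find

$$q\le\max f\le9^k\sum_af(a)^2.\tag{4.3}$$

Let $\sigma_i^2$ be the variance of $\xi_i$. By the Cauchy–Binet formula and total unimodularity, the numbers

$$\rho(B)=\frac{\prod_{i\in B}\sigma_i^2}{\det\Sigma_J}$$

form a probability distribution on the column bases $B$ of $A$. Put $c_i=\sum_{B\ni i}\rho(B)$, so that $0\le c_i\le1$ and $\sum c_i=k$. In what follows, $i$ runs only over indices with $c_i>0$, and $B$ only over bases with $\rho(B)>0$.

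Let $\varphi_i(\tau)$ be the characteristic function of $\xi_i$ at the point $2\pi\tau$. By Parseval's identity and $|\varphi_i|\le1$,

$$\sum_af(a)^2\le\int_{[0,1]^k}\prod_B\Big(\prod_{i\in B}|\varphi_i(\langle a_i,\theta\rangle)|^{2/c_i}\Big)^{\rho(B)}d\theta\le\prod_i\Big(\int_0^1|\varphi_i(\tau)|^{2/c_i}d\tau\Big)^{c_i}.$$

The second step uses Hölder's inequality and the fact that $\theta\mapsto(\langle a_i,\theta\rangle)_{i\in B}$ is an automorphism of the torus.

Put $L=\lfloor1/c_i\rfloor\ge1/(2c_i)$. The $i$th integral on the right is at most $\int_0^1|\varphi_i|^{2L}$, which is the sum of the squared probabilities of a sum of $L$ independent copies of $\xi_i$. By the two facts quoted above, this is at most $1/(\sigma_i\sqrt L)\le\sqrt{2c_i}/\sigma_i$. Thus

$$\Big(\sum_af(a)^2\Big)^2\le2^k\prod_i(c_i/\sigma_i^2)^{c_i}.\tag{4.4}$$

The entropy of $\rho$ equals $\log\det\Sigma_J-\sum c_i\log\sigma_i^2$. By subadditivity it is at most

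$$\sum_i\big(-c_i\log c_i-(1-c_i)\log(1-c_i)\big)\le k-\sum_ic_i\log c_i.$$

The product in (4.4) is therefore at most $e^k/\det\Sigma_J$. Together with (4.3), this proves (4.2).

Finally, $\det(I+\Sigma)$ is the sum of all principal minors of $\Sigma$, the empty minor being $1$. Hence $q^2\det(I+\Sigma)\le(1+162e)^m\le22^{2m}$. ∎

The last theorem combines (4.1) with the maximum entropy representation of Barvinok and Hartigan [3].

**Theorem 7.** *Let $M$ be a totally unimodular $m\times n$ matrix and $b\in\mathbb Z^m$. Suppose that $Q=\{x\ge0: Mx=b\}$ is bounded and contains a point with all coordinates positive. Let $z$ maximize*

$$g(x)=\sum_{i=1}^n\big((x_i+1)\log(x_i+1)-x_i\log x_i\big)$$

*on $Q$, and put*

$$G=e^{g(z)}\det\big(I+M\,\mathrm{diag}(z_i^2+z_i)\,M^{\mathsf T}\big)^{-1/2}.$$

*Then $3100^{-m}G\le T(b)\le22^mG$.*

*Proof.* The partial derivative $\log(1+1/x_i)$ of $g$ tends to infinity as $x_i\to0$. Hence all $z_i$ are positive, and $\log(1+1/z_i)=(M^{\mathsf T}t)_i$ for some $t\in R^m$. Let the $\xi_i$ be independent and geometrically distributed on the nonnegative integers, with means $z_i$. Their variances are $z_i^2+z_i$, and $E\,M\xi=b$. For every integer point $x\in Q$,

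$$-\log P(\xi=x)=\sum_i\log(1+z_i)+\langle t,b\rangle=g(z).$$

Thus $T(b)=e^{g(z)}P(M\xi=b)$, and Theorem 6 applies. ∎

For nonempty $Q$ the positivity assumption is no restriction, since variables that vanish throughout $Q$ can be deleted. The bounds of [11, Theorem 1.1] determine $T(b)$ within the factor $e^m(1+\|b\|_1)^m$. In Theorem 7 the factor depends on $m$ alone.
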